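# ZoRC: Instance-Optimal Zeroth-Order Querying via Response Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order optimizer pays for each update direction in function evaluations, and reusing old evaluations can lower the price. Feng and Shu (2026) proved that their controller ZoAQ stops by a sufficient local budget with a direction aligned to the gradient. Their theorem requires accurate momentum tracking, a threshold inside a band set by the tracking error, and a large enough budget cap. We give a controller, ZoRC, that certifies any prescribed alignment without these conditions. Along iterates covered by their theorem, it matches their alignment with at most half of their total budget, plus logarithmically many probes per step. Over $T$ steps in dimension $d$ it makes $O((d+T)R+T\log T)$ queries, where $R\le\min\{d,T\}$ is a semidefinite rank of the realized gradient sequence. We prove that every controller needs $dR$ queries on a Gaussian random embedding of that sequence, even if it knows the geometry of the whole sequence in advance. For $T\log T=o(d)$, ZoRC is therefore within a constant factor, sequence by sequence, of the best such controller with a slightly stricter alignment target. As the two targets approach each other, this factor is optimal including its leading constant.

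## 1 Introduction

Zeroth-order optimization (ZOO) replaces gradients by finite differences of function values (Nesterov and Spokoiny, 2017). Without prior information, a direction at a fixed acute angle to the gradient costs a number of queries proportional to the dimension. Gradients along a trajectory are often related, so a controller can try to pay less by reusing what it has measured.

Reuse raises two questions. The first is safety: old evidence can be consistent with itself and still point the wrong way. The second is efficiency: a sufficient budget may be far above the number of queries that the trajectory requires.

The main theorem of Feng and Shu (2026) gives a conditional answer to the first question. ZoAQ averages stored and fresh responses and accepts the first average that agrees with its momentum. Agreement implies alignment if the momentum is already close to the current gradient, which the test does not check. We show that this theorem can apply only when its budget places at least $4d$ records near the current iterate. At step sizes comparable to the gradient norm divided by the smoothness constant, that budget is of order $dT$ or more, even if all gradients are parallel.

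ZoRC tests whether a candidate predicts a few fresh responses at the current iterate. This test is sound whatever the history. The controller tries stored estimates first, then their best linear fit within a maintained subspace, and measures a full gradient only when these fail or become too costly. Its cost is governed by a quantity that we call the alignment rank, and the same quantity bounds the cost of every other controller from below.

We prove three results.

- **Safety without tracking.** ZoRC attains any target alignment at all pre-stationary steps with high probability. It needs only smoothness and a small enough finite-difference radius (Theorem 5.2).
- **A smaller budget.** On iterates covered by the ZoAQ theorem, ZoRC uses at most half of that theorem's total budget, apart from the probes. On trajectories of bounded rank, its cost is $O(d+T\log T)$ (Theorems 5.2 and 5.4).
- **Optimality.** The alignment rank gives a lower bound for each gradient geometry and all adaptive controllers. The competitive ratio of ZoRC is asymptotically the best possible (Theorems 5.5 and 5.7).

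## 2 Related Work and Positioning

**Adaptive sampling and stored responses.** Sample-size rules enlarge a batch until an accuracy test passes (Byrd et al., 2012; Bollapragada et al., 2024). Qiu et al. (2025) reuse past queries in the estimator, and Feng and Shu (2026) combine reuse with a stopping rule. Their first-passage theorem is the result that we strengthen. We keep its oracle, alignment criterion and descent inequality, and change the controller.

**Directional priors and subspace methods.** Cheng et al. (2021) analyze estimators guided by a prior direction on convex objectives. Ryabchenko et al. (2026) treat nonconvex objectives with externally supplied hint subspaces. They use finite differences within the subspace and logarithmically many random queries to estimate the residual, which are close to our two primitives. Their guarantee is a stationarity rate in terms of hint quality. Cosson et al. (2022) obtain $O(r/\epsilon^2+rd)$ directional derivatives for approximately rank-$r$ objectives. They require relative approximation error $O(\sigma_r/r)$, where $\sigma_r$ is the least singular value of a matrix of sampled unit gradients. Our bound allows a constant relative error, needs no conditioning assumption or known rank, and involves only the visited gradients.

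**Online low-rank approximation.** Testing a vector against a stored span and measuring it fully on failure is the scheme of Krishnamurthy and Singh (2013) for matrix completion. It also appears in lifelong learning (Balcan et al., 2015; Cao et al., 2022). Our counting lemma is a fractional version of Lemma 2.1 of DeVore et al. (2013). Our semidefinite program is a form of the relaxation for radii of point sets (Varadarajan et al., 2007). We also use the rent-or-buy rule (Karlin et al., 1988), Gaussian conditioning under adaptive measurements (Wasilkowski, 1986), and geometrically growing hard sequences (Cohen et al., 2016). Our contributions are the comparison with the ZoAQ budget, the lower bound for each gradient geometry, and the asymptotically sharp ratio among controllers that make arbitrary scalar queries.

## 3 Problem Setup

### 3.1 Responses and Local Budgets

Let $d\ge2$ and let $F:\mathbb R^d\to\mathbb R$ have an $L_f$-Lipschitz gradient. Its Gaussian smoothing $F_\mu(\theta)=\mathbb E_{u\sim\mathcal N(0,I)}F(\theta+\mu u)$ has an $L$-Lipschitz gradient for some $L\le L_f$. Write $h_t=\nabla F_\mu(\theta_t)$. One *query* returns the paired response

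$$r_\mu(\theta,u)=\frac{F(\theta+\mu u)-F(\theta-\mu u)}{2\mu}.$$

At step $t$, a *controller* receives $\theta_t$, makes $K_t$ queries there, and returns a vector $g_t$. The next iterate may be chosen by any rule based on the past. The *normalized update* is $\theta_{t+1}=\theta_t-\alpha_tg_t/\|g_t\|$.

Fix a target angle $\phi\in(0,\pi/2)$, a tolerance $\gamma\in(0,\phi/4]$, and a failure probability $\delta\in(0,1)$.

**Assumption 3.1 (Gradient Above the Smoothing Bias).** At the steps considered, $h_t\ne0$ and $32L_f\mu\sqrt d\le\gamma\|h_t\|$.

While $\|h_t\|\ge\epsilon$, this is ensured by choosing $\mu\le\gamma\epsilon/(32L_f\sqrt d)$. Feng and Shu do not impose it in their first-passage theorem, but need the same scale of $\mu$ to transfer stationarity from $F_\mu$ to $F$.

### 3.2 Directional Reliability and Alignment Rank

An output is *safe* if $\angle(g_t,h_t)\le\phi$. The angle between zero and any vector is taken to be $\pi/2$.

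**Definition 3.2 (Alignment Rank).** For nonzero vectors $H=(h_1,\dots,h_T)$ and $\chi\in(0,\pi/2)$, let

$$R_\chi(H)=\min\left\{\operatorname{tr}B:\ 0\preceq B\preceq I,\ \ h_t^\top Bh_t\ge\cos^2\!\chi\,\|h_t\|^2\text{ for all }t\right\}.$$

Let $P_\psi(H)$ be the largest number of the $h_t$ whose pairwise angles all exceed $\psi$.

If every $h_t$ is within angle $\chi$ of one $r$-dimensional subspace, its projector shows that $R_\chi\le r$. In general, $\cos^2\chi\le R_\chi\le\min\{d,T\}$.

### 3.3 The ZoAQ Guarantee

A ZoAQ candidate averages $r_\mu(\theta_{t_j},u_j)u_j$ over $n$ records with Gaussian directions, where record $j$ was acquired at step $t_j$ and $K$ records are fresh. With a concentration radius $q$, its error certificate is

$$e_t(K)=q+\frac Ln\sum_j\|\theta_t-\theta_{t_j}\|.$$

Let $K_s^{\rm Z}$ be ZoAQ's accepted budgets and $\bar w_{s,t}$ its momentum weights, which are nonnegative and sum to one. As in Theorem E.3 of Feng and Shu, the tracking level is

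$$\kappa_t=\frac1{\|h_t\|}\sum_{s<t}\bar w_{s,t}\Big(e_s(K_s^{\rm Z})+L\sum_{i=s}^{t-1}\|\theta_{i+1}-\theta_i\|\Big).$$

Their theorem assumes $\kappa_t\le\bar\kappa<1/\sqrt2$ and a threshold in $[\underline\tau,\overline\tau]\subset(\bar\kappa,\sqrt{1-\bar\kappa^2})$. Its two margins are

$$\underline\Delta=\cos(\arccos\underline\tau+\arcsin\bar\kappa),\qquad \underline\eta=\sin(\arccos\overline\tau-\arcsin\bar\kappa).\tag{1}$$

It also assumes that the first grid budget $K_t^{\rm suf}$ with $e_t(K)\le\underline\eta\|h_t\|$ is within the cap. On their concentration event, it concludes that $K_t^{\rm Z}\le K_t^{\rm suf}$ and that the accepted direction has cosine at least $\underline\Delta$ with $h_t$.

## 4 ZoRC: Response-Consistent Adaptive Querying

### 4.1 Response-Consistency Gate

At step $t$, draw

$$k_t=\left\lceil6\left(\frac{32\phi}{\gamma}\right)^2\log\frac{8(t+1)^3}{\delta}\right\rceil$$

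independent probes $u_i$, uniform on $\{\pm d^{-1/2}\}^d$. Let $S_t$ have rows $\sqrt{d/k_t}\,u_i^\top$, and let $y_t$ have entries $\sqrt{d/k_t}\,r_\mu(\theta_t,u_i)$. A candidate $g$ *passes* if

$$\angle(S_tg,y_t)\le\phi-\gamma/4.$$

The gate compares the responses that $g$ predicts with those observed. All candidates at a step share the same probes, and the probes are counted in $K_t$.

### 4.2 Nested Reuse

The controller keeps a list $\mathcal V$ of full gradient estimates, an orthonormal set $U$, and a counter $D$. It may also be given an anchor $m_{t-1}$, such as a momentum vector, fixed before the probes are drawn.

**Algorithm 1 (ZoRC).** Start with $\mathcal V=U=\emptyset$ and $D=0$. At step $t$:

1. **Reuse.** Query the probes. If a vector in $\mathcal V\cup\{m_{t-1}\}$ passes, return it.
2. **Refit.** Query the directions in $U$, set $g_t^{\rm span}=\sum_{u\in U}r_\mu(\theta_t,u)u$, and add $|U|$ to $D$. If $g_t^{\rm span}$ passes and $D<d$, return it.
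3. **Refresh.** Complete $U$ to an orthonormal basis and query the remaining $d-|U|$ directions. Let $g_t^{\rm full}$ be the corresponding sum over the whole basis, and append it to $\mathcal V$. If $g_t^{\rm span}$ failed and differs from $g_t^{\rm full}$, append the unit vector along $g_t^{\rm full}-g_t^{\rm span}$ to $U$. Set $D=0$ and return $g_t^{\rm full}$.

The counter prevents a long run of refits from costing more than the refresh that could replace it.

## 5 Theory: Safety, Budgets, and Optimality

We first certify the gate, then bound the budget, and finally show that the bound cannot be substantially improved. The proofs are in Appendices A–E.

### 5.1 Response Consistency as a Directional Certificate

**Lemma 5.1 (Soundness and Completeness).** With probability at least $1-\delta$, the following holds at every step satisfying Assumption 3.1, for every $g\in\mathcal V\cup\{m_{t-1},g_t^{\rm span}\}$:

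$$\angle(g,h_t)\le\phi-\gamma/2\ \Longrightarrow\ g\text{ passes}\ \Longrightarrow\ \angle(g,h_t)\le\phi.$$

On the same event, $0.9\|h_t\|\le\|y_t\|\le1.1\|h_t\|$ at these steps.

A poor history can therefore cost queries, but it cannot invalidate the test.

### 5.2 Safe First Passage and Query Control

Let $\mathrm{kl}(p\|p')$ denote binary relative entropy. For $0<\chi<\psi<\pi/2$, define $\Gamma(\chi,\psi)=1/p_\star$, where $p_\star\in(0,\cos^2\chi)$ is the unique solution of

$$\mathrm{kl}(p_\star\,\|\cos^2\chi)=\log(1/\sin^2\psi).\tag{2}$$

This continuous function does not depend on $d$ or $T$. For example, $\Gamma(\pi/6,\pi/3)<2.6$.

**Theorem 5.2 (Safe First Passage Without Tracking).** With probability at least $1-\delta$, Algorithm 1 has the following properties for every $T$ such that Assumption 3.1 holds at all $t\le T$.

(a) Every output is safe. Under the normalized update,

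$$F_\mu(\theta_{t+1})-F_\mu(\theta_t)\le-\alpha_t\cos\phi\,\|h_t\|+\frac{L\alpha_t^2}2.$$

(b) $K_t\le k_t+d$. Moreover, $K_t=k_t$ whenever the anchor or a stored estimate is within angle $\phi-\gamma/2$ of $h_t$.

(c) For the realized gradients $H=(h_1,\dots,h_T)$ and every $\chi\in(0,\phi-2\gamma)$,

$$\sum_{t\le T}K_t\le Tk_T+\min\Big\{(d+2T)\,\Gamma(\chi+\gamma,\phi-\gamma)\,R_\chi(H),\ \ 2d\,P_{\phi-\gamma}(H)\Big\}.$$

With $\cos\phi=\underline\Delta$, part (a) is the alignment and descent conclusion of Feng and Shu, without their tracking, band and cap conditions. If their tracking condition does hold for the anchor, then (1) puts it within angle $\arcsin\bar\kappa<\phi/2$ of $h_t$. Part (b) then gives a local budget independent of $d$.

**Corollary 5.3 (Queries Before Stationarity).** Fix $\phi,\gamma,\chi$ as above. Use normalized updates with $\alpha_t=\epsilon\cos\phi/L$ and $\mu\le\gamma\epsilon/(32L_f\sqrt d)$. With probability at least $1-\delta$, the number of steps before the first iterate with $\|h_t\|<\epsilon$ is

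$$T\le\frac{2L\,(F_\mu(\theta_1)-\inf F_\mu)}{\epsilon^2\cos^2\phi},$$

and these steps use $O\big((d+T)R_\chi(H)+T\log(2T/\delta)\big)$ queries.

### 5.3 Comparison with the Sufficient Budget

Fix a $T$-step run of ZoAQ on its concentration event. Let $\mathcal G$ be a set of steps satisfying the hypotheses in Section 3.3 and Assumption 3.1, and put

$$Q^{\rm suf}=\sum_{t\in\mathcal G}K_t^{\rm suf}+\sum_{t\notin\mathcal G}K_t^{\rm Z}.$$

This is at most the total bound in Corollary D.4 of Feng and Shu, which charges the cap at uncovered steps.

**Theorem 5.4 (At Most Half of the Sufficient Budget).** Let $\phi=\arccos\underline\Delta$ and present the iterates $(\theta_t)_{t\in\mathcal G}$ to ZoRC. Each of the following holds with probability at least $1-\delta$.

(a) All outputs have cosine at least $\underline\Delta$ with $h_t$, and

$$\sum_{t\in\mathcal G}K_t\le\tfrac12Q^{\rm suf}+Tk_T.$$

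If $\gamma\le\arcsin\underline\eta$, the first term can be replaced by $2\bar\kappa^2\sum_{t\le T}K_t^{\rm Z}$, which is less than the number of queries ZoAQ actually made.

(b) Suppose $\mathcal G$ is an interval of normalized updates with $L\alpha_t\le\underline\Delta\|h_t\|$, and take $\gamma=\phi/8$. A variant that knows $L$ and skips queries after small moves has the same alignment and satisfies

$$\sum_{t\in\mathcal G}K_t\le\Big(\frac12+\frac{48k_T}{\underline\Delta\,d}\Big)Q^{\rm suf}.$$

If also $L\alpha_t\ge\|h_t\|/9$ on $\mathcal G$, then $Q^{\rm suf}\ge\underline\Delta\,d\,|\mathcal G|/48$.

Part (b) absorbs the probes when $d$ is large compared with $\log(T/\delta)$. Its last statement shows that the gain can be much more than a factor of two. The earlier budget is then $\Omega(d|\mathcal G|)$ whatever the rank, while ours is $O(d+|\mathcal G|\log|\mathcal G|)$ for bounded rank and fixed $\delta$.

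### 5.4 Instance Optimality

For lower bounds, a query at step $t$ returns $\langle h_t,u\rangle$ exactly. Appendix E.1 realizes this model with smooth objectives. No lower bound can hold for a single known sequence, since a controller could have it built in. We therefore hide its orientation and reveal its geometry.

A *shape* is a sequence $X=(x_1,\dots,x_T)$ of unit vectors in $\mathbb R^T$. Its embedding is $h_t=Zx_t$, where $Z\in\mathbb R^{d\times T}$ has independent $\mathcal N(0,1/d)$ entries. For $T=o(d)$, the matrix $Z$ is close to a uniformly random isometry.

Let $\mathrm{OPT}_\chi(X)$ be the infimum of the expected number of queries over all randomized adaptive controllers that know $X$ and whose outputs satisfy $\|g_t\|\le1$ and $\mathbb E\langle g_t,h_t\rangle\ge\cos\chi$ for every $t$. This benchmark knows the future geometry and needs to be aligned only on average.

**Theorem 5.5 (Rank Lower Bound).** For all $d,T\ge1$ and every shape $X$,

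$$\mathrm{OPT}_\chi(X)\ge d\,R_\chi(X).$$

**Corollary 5.6 (Instance and Minimax Optimality).**

(a) Let $\chi+3\gamma<\phi$ and $T\le\gamma^2d/16$. For every shape $X$, with probability at least $1-\delta-2e^{-\gamma^2d/32}$, ZoRC is safe and

$$\sum_{t\le T}K_t\le\Big(1+\frac{2T}d\Big)\Gamma(\chi+2\gamma,\phi-\gamma)\,\mathrm{OPT}_\chi(X)+Tk_T.$$

(b) Let $1\le r\le\min\{d,T\}$ and $2\delta<\cos\phi$. Suppose a controller is safe with probability $1-\delta$ on every sequence. Then its worst-case expected cost over sequences of rank at most $r$ is at least $\frac2\pi(\cos\phi-2\delta)^2\,r\max\{d,T\}$.

Since $\mathrm{OPT}_\chi\ge d\cos^2\chi$, the probes in (a) are negligible when $T\log(2T/\delta)=o(d)$. Part (b) shows that both terms of $(d+T)R$ are needed at every horizon.

It remains to ask whether $\Gamma$ is the right factor. Consider families of controllers, one for each dimension, that are not told the shape and are safe with probability $1-o(1)$ uniformly over sequences. Let $\rho^\star(\chi,\phi)$ be the infimum over such families of

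$$\sup_X\ \limsup_{d\to\infty}\ \frac{\mathbb E\sum_tK_t}{\mathrm{OPT}_\chi(X)}.$$

**Theorem 5.7 (Optimal Competitive Ratio).** For $0<\chi<\phi<\pi/2$,

$$\Lambda(\chi,\phi):=\frac{\sin^2\chi}{\sin^2\phi-\sin^2\chi}\log\frac{\cos^2\chi}{\sin^2\phi-\sin^2\chi}\ \le\ \rho^\star(\chi,\phi)\ \le\ \Gamma(\chi,\phi).$$

For fixed $\chi$, $\Gamma/\Lambda\to1$ as $\phi\downarrow\chi$. Also, $\Gamma\le14\Lambda$ whenever $\sin^2\phi\le2\sin^2\chi$ and $\cos^2\chi\le2\cos^2\phi$.

The ratio diverges as $\phi\downarrow\chi$, so the angular gap in Corollary 5.6(a) cannot be removed. The lower bound covers controllers that spread partial measurements over many steps, as ZoAQ does.

## 6 Conclusion

Testing candidates against fresh responses makes first passage safe for any history. Combined with a stored span, this test gives a total budget below that of ZoAQ on the iterates its theorem covers, up to the probes. The alignment rank describes the remaining cost: it bounds ZoRC from above and every controller from below.

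## A Preliminaries

We use the triangle inequality for angles and the bound

$$\|x-z\|\le\rho\|z\|,\ \ z\neq0,\ \ \rho<1\quad\Longrightarrow\quad\angle(x,z)\le\arcsin\rho\le\pi\rho/2.\tag{3}$$

Put $f_t=\nabla F(\theta_t)$ and $\nu=L_f\mu\sqrt d$. Under Assumption 3.1, $\nu\le\gamma\|h_t\|/32$.

**Lemma A.1 (Finite Differences).** Under Assumption 3.1,

$$\|f_t-h_t\|\le\nu,\qquad\|y_t-S_tf_t\|\le\nu/2,\qquad\angle(f_t,h_t)\le\gamma/16,\qquad\angle(g_t^{\rm full},h_t)\le\gamma/8.$$

*Proof.* The first bound follows from $h_t=\mathbb E\nabla F(\theta_t+\mu u)$ and $\mathbb E\|u\|\le\sqrt d$. For a unit vector $u$, Taylor's inequality gives $|r_\mu(\theta_t,u)-\langle f_t,u\rangle|\le L_f\mu/2$. Summing squares gives the second bound and $\|g_t^{\rm full}-f_t\|\le\nu/2$. By (3), the two angles are at most $\pi\gamma/64$ and $3\pi\gamma/128$. ∎

**Lemma A.2 (Stability of the Rank).** If $\angle(h_t',h_t)\le\gamma$ for all $t$ and $\chi+\gamma<\pi/2$, then $R_{\chi+\gamma}(H')\le R_\chi(H)$.

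*Proof.* Let $B$ be feasible for $H$. The map $x\mapsto(B^{1/2}x,(I-B)^{1/2}x)$ is a linear isometry into $\mathbb R^{2d}$. Feasibility says that the image of each $h_t$ is within angle $\chi$ of $\mathbb R^d\times\{0\}$. The image of $h_t'$ is then within angle $\chi+\gamma$, so $B$ is feasible for $H'$ at that angle. ∎

## B The Response-Consistency Gate

We use the following bound of Achlioptas (2003). If $S$ has $k$ rows and independent uniform entries $\pm k^{-1/2}$, then for any unit vector $x$ and $0<\varepsilon\le1/2$,

$$\Pr\big(|\|Sx\|^2-1|>\varepsilon\big)\le2\exp\!\big(-\tfrac k2(\varepsilon^2/2-\varepsilon^3/3)\big)\le2e^{-k\varepsilon^2/6}.$$

*Proof of Lemma 5.1.* Set $\varepsilon=\gamma/(32\phi)\le1/128$, and condition on everything before the probes at step $t$. There are at most $t+1$ candidates, and all are fixed by this conditioning. This includes $g_t^{\rm span}$, which depends only on $U$, $\theta_t$ and the objective.

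For each candidate $g$, choose a plane containing $g$ and $f_t$, with orthonormal basis $e_1,e_2$. Apply the tail bound to $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$. The total failure probability at this step is at most

$$8(t+1)e^{-k_t\varepsilon^2/6}\le\delta/(t+1)^2.$$

These probabilities sum to less than $\delta$. Assume no failure occurs.

By polarization, each entry of the $2\times2$ matrix $(\langle S_te_i,S_te_j\rangle)_{ij}-I$ has magnitude at most $\varepsilon$. The squared singular values of $S_t$ on the plane thus lie in $[1-2\varepsilon,1+2\varepsilon]$, and its condition number there is at most $1+4\varepsilon$.

Along a curve $x$ on the unit circle of the plane, the derivative of $S_tx/\|S_tx\|$ has norm at most $\|S_t\dot x\|/\|S_tx\|$. So $S_t$ stretches angles by a factor of at most $1+4\varepsilon$, and the same holds for its inverse on the image. Consequently, if one of $\angle(g,f_t)$ and $\angle(S_tg,S_tf_t)$ is at most $\phi$, the other exceeds it by at most $4\varepsilon\phi=\gamma/8$.

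Since $\nu\le0.013\|h_t\|$, we have $0.97\|h_t\|\le\|S_tf_t\|\le1.03\|h_t\|$. Lemma A.1 and (3) now give the claimed bounds on $\|y_t\|$, together with $\angle(y_t,S_tf_t)\le\gamma/16$.

Passing between $\angle(g,h_t)$ and $\angle(S_tg,y_t)$, starting from either one when it is at most $\phi-\gamma/4$, therefore adds at most $\gamma/16+\gamma/8+\gamma/16=\gamma/4$. Both implications follow. ∎

## C First-Passing Budget Control

**Lemma C.1 (Fractional Volume Bound).** Let $0<\chi<\psi<\pi/2$. Suppose each of the unit vectors $v_1,\dots,v_N$ has distance at least $\sin\psi$ from the span of its predecessors. Then $N\le\Gamma(\chi,\psi)R_\chi(v_1,\dots,v_N)$.

*Proof.* The matrix $\sum_iv_iv_i^\top$ has $N$ positive eigenvalues $\lambda_i$, with orthonormal eigenvectors $z_i$. Their sum is $N$. Their product is the Gram determinant, which is at least $\sin^{2N}\psi$.

For a feasible $B$, put $\beta_i=z_i^\top Bz_i\in[0,1]$. Then

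$$p:=\frac1N\sum_i\beta_i\le\frac{\operatorname{tr}B}N,\qquad p':=\frac1N\sum_i\lambda_i\beta_i=\frac1N\sum_iv_i^\top Bv_i\ge\cos^2\chi.$$

Apply the data-processing inequality to the distributions $(1/N)_i$ and $(\lambda_i/N)_i$, with the channel that outputs $1$ with probability $\beta_i$. It gives

$$\mathrm{kl}(p\|p')\le-\frac1N\sum_i\log\lambda_i\le\log(1/\sin^2\psi).$$

If $p<p_\star$, then $p<p_\star<\cos^2\chi\le p'$, and so $\mathrm{kl}(p\|p')>\mathrm{kl}(p_\star\|\cos^2\chi)$. This contradicts (2). Hence $\operatorname{tr}B\ge Np_\star$. ∎

*Proof of Theorem 5.2.* Work on the event of Lemma 5.1. Outputs of the first two stages are safe by that lemma, and outputs of the third are safe by Lemma A.1. Smoothness of $F_\mu$ gives the descent inequality. Part (b) follows from completeness and the description of the algorithm.

For (c), let $C$ be the number of queries other than probes. We bound $C$ in two ways.

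*Packing bound.* Let $M$ be the number of refreshes. A refresh step costs $d$ queries beyond its probes. Steps that return at the refit stage cost less than $d$ in total between one refresh and the next, or after the last one. No such step precedes the first refresh, because the zero vector fails the gate. Thus $C\le2dM$.

If $s<t$ are refresh steps, then $g_s^{\rm full}$ failed at step $t$. Therefore

$$\angle(h_s,h_t)>\phi-\gamma/2-\gamma/8>\phi-\gamma,$$

and $M\le P_{\phi-\gamma}(H)$.

*Rank bound.* Call a refresh an *extension* if $g_t^{\rm span}$ failed, and let $N$ be the number of extensions. Since $|U|\le N$, all refit stages together cost at most $TN$. The refresh stages of extensions cost at most $dN$. Any other refresh begins with $D\ge d$ and resets $D$, so its cost can be charged to distinct refit queries. Thus $C\le(d+2T)N$.

At an extension, completeness and Lemma A.1 give $\angle(g_t^{\rm span},g_t^{\rm full})>\phi-\gamma$. The vector $g_t^{\rm span}$ is the orthogonal projection of $g_t^{\rm full}$ onto $\operatorname{span}U$. By induction, this span equals the span of the full estimates at earlier extensions.

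The normalized full estimates at extensions therefore satisfy Lemma C.1 with $\psi=\phi-\gamma$. By Lemmas A.1 and A.2, their alignment rank at angle $\chi+\gamma$ is at most $R_\chi(H)$. Hence $N\le\Gamma(\chi+\gamma,\phi-\gamma)R_\chi(H)$. ∎

*Proof of Corollary 5.3.* While $\|h_t\|\ge\epsilon$, Assumption 3.1 holds and each step lowers $F_\mu$ by at least $\epsilon^2\cos^2\phi/(2L)$. Sum these decreases and apply Theorem 5.2(c). ∎

## D Comparison with Stored-Response Averaging

### D.1 The ZoAQ Certificate Requires Many Nearby Records

Both concentration radii in Lemma B.1 of Feng and Shu satisfy

$$q\ge\frac1n\Big(d\sum_j\|h_{t_j}\|^2\Big)^{1/2}.\tag{4}$$

To see this, consider a Gaussian contribution $r_\mu u$ with mean $h\ne0$. Cauchy–Schwarz gives

$$\|h\|=\mathbb E\big[r_\mu\langle u,h/\|h\|\rangle\big]\le\big(\mathbb E\|r_\mu u\|^2\big)^{1/2}d^{-1/2}.$$

Its total variance is thus at least $(d-1)\|h\|^2\ge d\|h\|^2/2$. Their variance parameter $\sigma_j^2$ dominates this variance, as does $d$ times their Bernstein parameter $\nu_j^2$. Each of their radii is at least $n^{-1}$ times the square root of the sum of these quantities, times a prefactor of at least $\sqrt2$. The prefactor is $\sqrt{M_T/\delta}$ for the second-moment radius, where $M_T\ge2$ counts candidates. For the Bernstein radius it is the universal constant from their proof, which includes a factor $2$ from a $1/2$-net. This gives (4).

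Assign $K_s^{\rm suf}$ *slots* to each step $s\in\mathcal G$ and $K_s^{\rm Z}$ slots to every other step. There are $Q^{\rm suf}$ slots. Since $K_s^{\rm Z}\le K_s^{\rm suf}$ on $\mathcal G$, every acquired record has its own slot. Write $t_j$ for the step of slot $j$.

**Lemma D.1 (Nearby Slots).** Let $t\in\mathcal G$ and $\zeta\in\{\underline\eta,\bar\kappa\}$. Call slot $j$ *near* $t$ if $L\|\theta_t-\theta_{t_j}\|\le\zeta\|h_t\|$. At least $d/\zeta^2$ slots are near $t$. For $\zeta=\bar\kappa$, this holds even if only acquired records are counted.

*Proof.* Rescale the objective so that $\|h_t\|=1$, and put $\ell_j=L\|\theta_t-\theta_{t_j}\|$. For a probability vector $w$ on the slots, let $\sigma(w)=(d\sum_jw_j^2\|h_{t_j}\|^2)^{1/2}$. We first find $w$ with

$$\sigma(w)+\sum_jw_j\ell_j\le\zeta.\tag{5}$$

For $\zeta=\underline\eta$, take $w$ uniform on the candidate with budget $K_t^{\rm suf}$ and use (4). For $\zeta=\bar\kappa$, take $w=\sum_{s<t}\bar w_{s,t}w^{(s)}$, where $w^{(s)}$ is uniform on the candidate accepted at step $s$. Convexity of $\sigma$, inequality (4), and the triangle inequality along the path bound the left side of (5) by $\kappa_t$.

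Smoothness gives $\|h_{t_j}\|\ge1-\ell_j$. In particular $\sigma(w)>0$, since otherwise $\ell_j\ge1>\zeta$ on the support of $w$, contradicting (5).

Let $\mathcal N$ be the set of near slots in that support. For every $j$ in the support, $\|h_{t_j}\|\mathbf 1\{j\in\mathcal N\}\ge1-\ell_j/\zeta$. Hence, by (5) and Cauchy–Schwarz,

$$\frac{\sigma(w)}\zeta\le1-\frac1\zeta\sum_jw_j\ell_j\le\sum_{j\in\mathcal N}w_j\|h_{t_j}\|\le\sqrt{\frac{|\mathcal N|}d}\,\sigma(w).$$

Divide by $\sigma(w)$. ∎

### D.2 Proof of Theorem 5.4

*Part (a).* Equation (1) gives

$$\phi\ge\arcsin\underline\eta+2\arcsin\bar\kappa.\tag{6}$$

Take $\zeta=\min\{\underline\eta,\bar\kappa\}$. Then $\arcsin\zeta\le\phi/3$, and so $\zeta<1/2$.

If a slot is near both $s$ and $t$, then (3) gives $\angle(h_s,h_t)\le2\arcsin\zeta\le\phi-\gamma$. The members of a $(\phi-\gamma)$-packing therefore have disjoint sets of near slots. Lemma D.1 yields

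$$2dP_{\phi-\gamma}\le2\zeta^2Q^{\rm suf}\le\tfrac12Q^{\rm suf},$$

and Theorem 5.2 proves the first claim.

If $\gamma\le\arcsin\underline\eta$, then (6) also gives $2\arcsin\bar\kappa\le\phi-\gamma$. Repeat the argument with $\zeta=\bar\kappa$, counting only acquired records.

*Part (b).* Run Algorithm 1 with target $7\phi/8$ and tolerance $\phi/8$; each call uses at most $k_T$ probes. Let $s$ be the most recent step at which it was called. If $L\|\theta_t-\theta_s\|\le\phi\|y_s\|/16$, return $g_s$ without querying. Otherwise call the algorithm, and say that $t$ is *active*. The first step is active.

At a skipped step, Lemma 5.1 gives

$$\|h_t-h_s\|\le\frac{1.1\phi}{16}\|h_s\|<0.11\|h_s\|.$$

By (3), $\angle(h_t,h_s)\le\phi/8$, so the output is safe. Gradients at refresh steps have pairwise angles above $3\phi/4$. As in part (a), with $\zeta=\min\{\underline\eta,\bar\kappa\}$, the queries other than probes number at most $Q^{\rm suf}/2$.

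It remains to bound the number $T'$ of active steps. By ZoAQ's alignment and the step-size condition, step $t$ lowers $F_\mu$ by at least $\underline\Delta\alpha_t\|h_t\|/2$. From an active step $s$ to the next, the path has length at least $0.9\phi\|h_s\|/(16L)$. Each move on it starts at gradient norm at least $0.89\|h_s\|$. The total decrease is therefore at least $\underline\Delta\phi\|h_s\|^2/(40L)$.

Fix a slot $j$ and put $G=\|h_{t_j}\|$. If it is near $t$, then $\zeta<1/2$ implies $2G/3\le\|h_t\|\le2G$ and $\|\theta_t-\theta_{t_j}\|\le G/L$. By smoothness, all such values $F_\mu(\theta_t)$ lie in an interval of length $3G^2/L$. Between successive active steps of this kind, $F_\mu$ drops by at least $\underline\Delta\phi G^2/(90L)$. The slot is thus near at most $1+270/(\underline\Delta\phi)\le271/(\underline\Delta\phi)$ active steps.

Double counting with Lemma D.1 and $\zeta\le\phi/3$ gives

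$$T'\le\frac{271\zeta^2}{\underline\Delta\phi\,d}\,Q^{\rm suf}\le\frac{48}{\underline\Delta\,d}\,Q^{\rm suf}.$$

The probes cost at most $k_TT'$, which proves the bound. If $L\alpha_t\ge\|h_t\|/9$ throughout, no step is skipped, because $1/9>0.11$. Then $T'=|\mathcal G|$, which gives the last claim. ∎

## E Lower Bounds and Optimality

### E.1 The Exact-Response Model

Exact responses arise when the objective at step $t$ is $\theta\mapsto\langle h_t,\theta\rangle$. The safety and budget proofs of Theorem 5.2 never require the objective to be the same at different steps, so they apply to this model with $L_f=0$.

Exact responses also arise from one smooth objective under normalized updates. With $\theta_1=0$ and $\alpha_t=4^t$, we have $\|\theta_{t+1}\|\in[\frac23 4^t,\frac43 4^t]$ whatever directions are chosen. The possible locations of different iterates are therefore disjoint compact sets. Take a smooth compactly supported $F$ equal to $\langle h_t,\theta\rangle$ near the $t$-th set. Then $\nabla F(\theta_t)=h_t$, and responses along unit directions are exact for small $\mu$.

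Dropping queries whose answers follow by linearity, we may assume $K_t\le d$ in the lower bounds. We use the following standard fact.

**Lemma E.1 (Adaptive Gaussian Conditioning).** Suppose a controller makes a bounded number of adaptive linear measurements of $z\sim\mathcal N(0,I/d)$. Let $\Pi$ project onto the span of the measurement vectors. Given the transcript and the controller's randomness, $z\sim\mathcal N(\Pi z,(I-\Pi)/d)$.

*Proof.* Pad the run with zero measurements so that their number is fixed. Given the past, the next measurement is a fixed linear functional. The Gaussian conditioning formula then proves the claim by induction. ∎

The posterior is thus the same as if the realized measurements had been fixed in advance.

### E.2 The Rank Lower Bound

*Proof of Theorem 5.5.* A response $u^\top Zx_t$ is a linear measurement of $Z$. Let $\widehat Z$ be the posterior mean of $Z$ after all $Q$ queries, and put $B=\mathbb E[\widehat Z^\top\widehat Z]$. Conditional Jensen gives $0\preceq B\preceq\mathbb E[Z^\top Z]=I$. Lemma E.1 gives

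$$\operatorname{tr}B=\mathbb E\|Z\|_F^2-\mathbb E\|Z-\widehat Z\|_F^2=\frac{\mathbb E\operatorname{rank}\Pi}d\le\frac{\mathbb EQ}d.$$

Each $g_t$ is determined by the transcript and the controller's randomness, so

$$\cos\chi\le\mathbb E\langle g_t,\widehat Zx_t\rangle\le\big(\mathbb E\|\widehat Zx_t\|^2\big)^{1/2}=(x_t^\top Bx_t)^{1/2}.$$

Thus $B$ is feasible in Definition 3.2, and $\mathbb EQ\ge dR_\chi(X)$. ∎

*Proof of Corollary 5.6.* (a) By Davidson and Szarek (2001, Theorem II.13), all singular values of $Z$ are within $\sqrt{T/d}+s$ of $1$, except with probability $2e^{-ds^2/2}$. Take $s=\gamma/4$. The isometric polar factor $O$ of $Z$ then satisfies $\|Z-O\|\le\gamma/2$, so $\angle(Zx_t,Ox_t)\le\gamma$. Lemma A.2 and Theorem 5.5 give

$$R_{\chi+\gamma}(H)\le R_\chi(OX)\le R_\chi(X)\le\mathrm{OPT}_\chi(X)/d.$$

Apply Theorem 5.2(c) at angle $\chi+\gamma$.

(b) Normalize the outputs. In every embedding dimension, $\mathbb E\|h_t\|\ge\sqrt{2/\pi}$, by comparison with the $\ell_1$ norm. A safe controller therefore has $\mathbb E\langle g_t,h_t\rangle\ge c:=\sqrt{2/\pi}\,(\cos\phi-2\delta)$. A shape containing $n$ orthonormal vectors has alignment rank at least $nc^2$ at angle $\arccos c$.

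Embedding the shape $(e_1,\dots,e_r,e_r,\dots,e_r)$ in $\mathbb R^d$ gives the bound $c^2dr$. Embedding $(e_1,\dots,e_T)$ in a fixed $r$-dimensional subspace gives $c^2rT$. Both sequences have rank at most $r$. ∎

### E.3 The Competitive Ratio

*Upper bound in Theorem 5.7.* Fix $X$ and a small $\gamma$, and take $\delta=1/d$ in Corollary 5.6(a). The cost never exceeds $T(k_T+d)$, so the failure event and the probes contribute $o(d)$ in expectation. Since $\mathrm{OPT}_\chi\ge d\cos^2\chi$, we get $\rho^\star\le\Gamma(\chi+2\gamma,\phi-\gamma)$. Let $\gamma\downarrow0$.

*Lower bound.* The hard shape displays one useful direction among many decoys. The benchmark knows which one to measure. Any other controller must later recover it from noisy observations, at steadily increasing precision.

Fix $0<a<\sin^2\chi$ and $\sin^2\phi<b<1$, and put $\lambda=\frac a{b-a}\log\frac{1-a}{b-a}$. For positive integers $n,m,N$, define

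$$\omega=\Big(\frac{1-a}{b-a}\Big)^{1/N},\qquad s_0=0,\qquad s_i=(b-a)\omega^i\quad(1\le i\le N).$$

The shape begins with $x_1=e_1$ and continues for $n$ rounds. Each round has blocks $0,\dots,N$ of $m$ steps each. In each round, choose an index $J$ independently and uniformly among the steps of block $0$. For a step $t$ in block $i$, set

$$x_t=\sqrt{1-a-s_i}\;e_1+\sqrt{s_i}\;e_J+\sqrt a\;e_t.$$

This defines a finite family of shapes. Write $z_t=Ze_t$.

*Step 1: the benchmark.* A controller that knows the shape measures the full gradient at step $1$ and at each $J$. It learns $z_1$ and each $z_J$ with $(n+1)d$ queries. In block $i$ it returns the unit vector along $\sqrt{1-a-s_i}\,z_1+\sqrt{s_i}\,z_J$. The expected inner product with $h_t$ is $\sqrt{1-a}\,\mathbb E\|z_1\|$, which exceeds $\cos\chi$ for large $d$. Hence $\mathrm{OPT}_\chi\le(n+1)d$ on the whole family.

*Step 2: cheap steps.* Now take a safe controller that is not told the shape, and normalize its outputs. Expectations include the choice of shape. For large $d$ we have $\mathbb E\langle g_t,h_t\rangle\ge\sqrt{1-b}$ at every step.

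We may assume that its expected total cost is at most $n\lambda d$, since otherwise the bound sought below already holds. Put $\xi=n\lambda/m$, with $m$ large enough that $\xi<1$. Fix a round, and let $c_id$ be the expected cost of block $i$. The data through block $0$ do not depend on $J$, so $\mathbb EK_J\le\xi d$. Each block $i\ge1$ also contains a step $t$ with $\mathbb EK_t\le\xi d$. Fix such a step.

*Step 3: remaining uncertainty.* Condition on the shape, on $z_1$, and on the transcript before step $t$. The queries at step $J$ reveal $z_J$ on a subspace $V$ of dimension at most $K_J$. An earlier step $t'$ in a block $l\ge1$ of this round reveals $\Pi_{t'}(\sqrt{s_l}\,z_J+\sqrt a\,z_{t'})$, where $\Pi_{t'}$ is a projector of rank at most $K_{t'}$. The noise $z_{t'}$ appears at no other step.

By Lemma E.1, the posterior precision of $z_J$ on $V^\perp$ is the compression of $d\big(I+\sum_{t'}(s_{l(t')}/a)\Pi_{t'}\big)$, where $l(t')$ is the block of $t'$. A positive definite $k\times k$ matrix $A$ satisfies $\operatorname{tr}A\operatorname{tr}A^{-1}\ge k^2$. The posterior covariance $\Sigma$ of $z_J$ therefore obeys

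$$\operatorname{tr}\Sigma\ge\frac{(1-K_J/d)^2}{1+\sum_{t'}K_{t'}s_{l(t')}/(ad)}.$$

Joint convexity of $(x,y)\mapsto x^2/y$ gives

$$\mathbb E\operatorname{tr}\Sigma\ge\frac{(1-\xi)^2}{1+\sum_{l=1}^ic_ls_l/a}.\tag{7}$$

*Step 4: required accuracy.* Before the queries at step $t$, the posterior covariance of $h_t$ is $s_i\Sigma+aI/d\preceq I/d$. A query $u$ lowers the trace of a Gaussian covariance $C\preceq I/d$ by $u^\top C^2u/u^\top Cu\le1/d$, or by zero if $Cu=0$. After the step, the expected trace is thus at least $a+s_i\mathbb E\operatorname{tr}\Sigma-\xi$.

That expected trace also equals $1-\mathbb E\|\widehat h_t\|^2$, where $\widehat h_t$ is the posterior mean. It is at most $b$, because $\mathbb E\|\widehat h_t\|\ge\mathbb E\langle g_t,h_t\rangle\ge\sqrt{1-b}$. Combining these bounds with (7) gives

$$Y_i:=\sum_{l=1}^ic_l\omega^l\ \ge\ \frac a{b-a}(\vartheta\omega^i-1),\qquad\vartheta:=\frac{(1-\xi)^2(b-a)}{b-a+\xi}.$$

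*Step 5: summation.* Summation by parts yields

$$\sum_{i=1}^Nc_i=\sum_{i=1}^{N-1}(\omega^{-i}-\omega^{-i-1})Y_i+\omega^{-N}Y_N\ \ge\ \frac a{b-a}\Big[\vartheta\big((N-1)(1-\omega^{-1})+1\big)-\omega^{-1}\Big].$$

As $m\to\infty$, $\vartheta\to1$ and the right side tends to $\frac a{b-a}N(1-\omega^{-1})$. This tends to $\lambda$ as $N\to\infty$.

Given $n$ and $\lambda'<\lambda$, we can therefore fix $N$ and $m$ so that the average cost over the family is at least $n\lambda'd$ for all large $d$. Some member of the finite family attains this cost for infinitely many $d$, so $\rho^\star\ge n\lambda'/(n+1)$. Let $n\to\infty$, $\lambda'\uparrow\lambda$, $a\uparrow\sin^2\chi$ and $b\downarrow\sin^2\phi$.

*Comparison of the constants.* Now put $a=\sin^2\chi$, $b=\sin^2\phi$, $\ell=\log(b/a)$ and $W=\log\frac{1-a}{a\ell}$. Equation (2) rearranges to

$$\ell=p_\star\log\frac{1-a}{ap_\star}+(1-p_\star)\log\frac1{1-p_\star},$$

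and the last term is at most $p_\star$. Hence $x=\Gamma\ell$ satisfies $x\le1+W+\log x$. Since $\log x\le x/2$, we obtain

$$\Gamma\ell\le2(1+W)\qquad\text{and}\qquad\Gamma\ell\le1+W+\log(2+2W).$$

As $\phi\downarrow\chi$, we have $\ell\sim(b-a)/a$ and $W\sim\log\frac{1-a}{b-a}\to\infty$. The second bound and $\Lambda\le\Gamma$ give $\Gamma/\Lambda\to1$.

If $b\le2a$ and $1-a\le2(1-b)$, then $\ell\ge(b-a)/(2a)$ and $\frac{1-a}{b-a}\ge2$. It follows that $1+W\le3.5\log\frac{1-a}{b-a}$, and the first bound gives $\Gamma\le14\Lambda$. ∎

## F Limitations and Future Directions

The comparisons are made on a common gradient sequence. Two controllers that each drive their own updates will generally visit different points. The results concern the cost of certified alignment at every step, and do not improve the worst-case $O(d\epsilon^{-2})$ cost of finding a stationary point. The improvement over ZoAQ is in total cost; a single refresh can exceed $K_t^{\rm suf}$.

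ZoRC needs exact function values, stores full vectors, and uses its probes only for testing. We have not optimized the constant in $k_t$, shown that its logarithm is necessary, or run experiments. The lower bounds cover queries at the current iterate, and their realization by a single objective uses growing step sizes. The exact value of $\rho^\star$ at a fixed angular gap remains open.
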